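# Learnability of Multi-task Recurrence from Unlabeled Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized Transformer does not know what its tokens mean and must find out from gradients. We determine how accurate those gradients must be. We work in the statistical query model and measure accuracy by *resolution*, the number of samples whose average would be equally accurate. For every distribution on token sequences of bounded length, we prove that polynomially many queries can tell tokens apart exactly when their co-occurrence with a few anchor tokens can, up to logarithmic factors. We then solve the learning problem for linear recurrences modulo $p$. For every integer rule without a one-term shortcut, every fixed context length, and almost every prime, the threshold resolution is $p^{\xi+o(1)}$ for an explicit integer $\xi$. A two-term shortcut gives $\xi=2$ at any order, while a typical order-$k$ rule has $\xi=k$. For a random pool of $N$ rules, with $N$ up to a small power of $p$, joint training has threshold $Np^{k+o(1)}$ and the best curriculum has threshold $p^{k+o(1)}$. The lower bounds cover Transformers of any depth and width trained with noisy gradients. The upper bounds are explicit query algorithms.

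## 1 Introduction

The words of a language are arbitrary labels, and a learner discovers their roles from the way they occur together (Harris, 1954). A Transformer starts in the same position. Its token embeddings are drawn independently from one distribution, so renaming the tokens does not change how training behaves. Even in an arithmetic task, nothing tells the network which token is 1 and which is 2.

Chen et al. (2026) trained Transformers on the linear recurrences
$$q_t=\sum_{i=1}^k a_iq_{t-i}\pmod p. \tag{1}$$
They constructed two-layer networks that continue any pool of such rules, yet training often failed. Order-4 rules were learned only when they had a two-term *shortcut*, an equivalent recurrence with two operands at longer lags. Joint training on four latent rules failed even with twelve layers, while a curriculum reached ten rules with four layers. Expressivity does not account for these outcomes, which raises the question:

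> *Which rules can be learned from gradients of a given accuracy? How do shortcuts and curricula change the answer?*

We answer it for learners that see the data through approximate expectations. Our contributions are as follows.

- *Anchors determine when learning can begin.* For an arbitrary distribution on short sequences, no polynomial collection of statistics is much better at telling tokens apart than co-occurrence with a few named tokens. The proof is a new concentration inequality for random permutations.
- *Recurrences have an exact learning exponent.* The exponent is governed by the number of coincidences needed to force one value to be a nontrivial multiple of another. It lies between $(n+1)/2$ and $n$, where $n$ is the number of operands in the sparsest equivalent recurrence that fits in the context.
- *Shortcuts make the original rule easier.* A shortcut reveals what the tokens mean. It therefore helps even at the early positions where it cannot be applied.
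- *A curriculum saves a factor of $N$, and no more.* This holds for random pools, whether the active rule is latent or tagged.

Section 2 defines the tasks and the training model. Section 3 states the general theorem. Sections 4 and 5 apply it to single rules and to pools, and Section 6 concludes. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Recurrence Sequences: Problem and Training Setup

### 2.1 Problem Setup

Let $p>3$ be prime and $T>k\ge2$. The initial values $q_1,\dots,q_k$ are uniform in $\mathbb F_p$. We use the three settings of Chen et al. (2026).

- **Single-rule setting.** One rule generates $q_{k+1},\dots,q_T$ by (1). The trajectories form a $k$-dimensional subspace $C\subseteq\mathbb F_p^T$.
- **Inter-trajectory setting.** Each sequence uses one unobserved rule, drawn from a pool of $N$ rules with weights $w_1,\dots,w_N$.
- **Intra-trajectory setting.** A fresh rule is drawn with these weights at each step and announced by a tag token.

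The prediction targets start at $q_{k+2}$ in the inter-trajectory setting and at $q_{k+1}$ otherwise.

For a single rule, a *relation* is a nonzero linear form on $\mathbb F_p^T$ that vanishes on $C$. Let $n+1$ be the least number of positions in a relation. Then $n\le k$, and $n<k$ means that an $n$-term shortcut fits in the context. We assume $n\ge2$, so that any two positions are independent.

### 2.2 Training Setup

**Queries.** A query to a distribution $D$ is a function $\phi$ from sequences to $[0,1]$. Write $D[\phi]$ for its mean. An answer $v\ge0$ is *valid at resolution $\nu$* if
$$\big|\sqrt v-\sqrt{D[\phi]}\big|\le\nu^{-1/2}.$$
This is the square-root form of the statistical query oracle (Kearns, 1998; Feldman, 2017). An answer above $1/\nu$ certifies that an event has positive probability, and every event of probability above $4/\nu$ receives such an answer.

**Hidden labels.** A query learner sees the values through an unknown, uniformly random permutation $\pi$ of $\mathbb F_p$. Its queries may be adaptive and its computation is unrestricted. It may know the rules in our lower bounds, and it does not know them in our upper bounds.

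**Outcomes.** A learner *succeeds* if, for all valid answers, its accuracy at every target is $1-o(1)$ as $p\to\infty$. It *stays at chance* if, for some valid answers, with probability $1-o(1)$ its accuracy at every target is $O(T/p)$.

**Transformers.** Let $\theta\in\mathbb R^P$ be the parameters, and let $u(\theta,q)\in[-1,1]^P$ be the coordinatewise clipped loss gradient on a sequence $q$. At each of $R$ steps, the optimizer receives $\mathbb E_qu(\theta,q)$ plus an error.

No labels are hidden here. Instead, a relabeling $g$ acts on $\theta$ by permuting rows of the embedding and output matrices, and $u(g\theta,gq)=g\,u(\theta,q)$. We assume that the law of the initialization is invariant and that the optimizer commutes with this action. This holds for SGD and AdamW with i.i.d. token rows, for any depth, width, and weighting of positions in the loss. Ties among output logits are broken at random.

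## 3 How Learners Tell Tokens Apart

In this section $D$ is any distribution on $V^T$, for any finite vocabulary $V$.

### 3.1 Anchors and Skeletons

We allow the learner some prior knowledge. Let $V_0\subseteq V$ be a set of known tokens, and let a group $H$ act freely on the other tokens. Its orbits are called *blocks*. Let $G$ consist of the permutations of $V$ that fix $V_0$ pointwise and commute with $H$. In the basic case, $V_0$ is empty, blocks are single tokens, and $G$ is the full symmetric group. The average $\bar D=\mathbb E_{g\in G}\,gD$ describes data whose tokens are renamed afresh in each sequence.

For a set $Y$ of *anchor* blocks, let $G_Y$ be the subgroup that fixes all their tokens. The *$Y$-skeleton* of a sequence is its $G_Y$-orbit. For example, with the single anchor *the*, the sequence (*the, dog, saw, the, dog*) has skeleton (*the*, A, B, *the*, A). For $d\ge1$, define
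$$\Delta_d^2=\max_{Y,\tau}\ \sum_{Y\text{-skeletons }c}\Big(\sqrt{D(c)}-\sqrt{D(\tau c)}\Big)^2,$$
where $|Y|\le2d$ and $\tau\in G$ moves only tokens in $Y$. Thus $\Delta_d$ measures how skeleton frequencies change when a few anchors trade names.

Let $\kappa_d$ be the largest probability that a sequence meets each of $d$ given disjoint sets of one or two blocks. It is zero if $d>T$ or if there are no such sets.

### 3.2 Anchor Statistics Are Optimal

**Theorem 3.1 (Anchor theorem).**

(a) *Let $0<\delta\le1$ satisfy $\delta\ge\max(\Delta_d,\sqrt{\kappa_d})$, and let $L\ge\log(4|V|/\delta)$. Put $\eta=(400\,dL\sqrt T)^d\delta$. For every query $\phi$ and uniform $g\in G$,*
$$\Pr\Big(\big|\sqrt{(gD)[\phi]}-\sqrt{\bar D[\phi]}\big|>\eta\Big)\le e^{-L}.$$

(b) *If $\Delta_d>0$, there are at most $|V|^{2d}$ queries, each the indicator of a union of skeletons, that distinguish every $gD$ from $\bar D$ at any resolution $\nu>128\,\Delta_d^{-2}\log(2/\Delta_d)$.*

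For fixed $T$, take $d=T+1$. A union bound in (a) then shows that the threshold for distinguishing $gD$ from $\bar D$ with polynomially many queries is $\Delta_d^{-2}$, up to a power of $\log(4|V|/\Delta_d)$.

**Below the threshold, training does no better than on renamed data.** Let $\bar\alpha_t$ be the best possible accuracy at position $t$ under $\bar D$. Call a predictor *uninformed* if, for every $t$, its accuracy on the training distribution is at most $(\sqrt{\bar\alpha_t}+\eta)^2$.

**Corollary 3.2 (Training plateau).** *Under the hypotheses of Theorem 3.1(a):*

(a) *A learner making $Q$ queries to $gD$ at resolution $\eta^{-2}$, with $g$ uniform and unknown, is uninformed for some valid answers, except with probability $(Q+T)e^{-L}$.*

(b) *A Transformer trained on $D$ is uninformed for some gradient errors of size at most $4\eta$ per coordinate, except with probability $(RP+T)e^{-L}$.*

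(c) *With independent $\mathcal N(0,\sigma^2)$ errors, it is uninformed except with probability $(RP+T)e^{-L}+4\eta\sqrt{RP}/\sigma$.*

## 4 Capability Study

### 4.1 The Learning Exponent of a Rule

Let $H$ be $\{1\}$ or $\{\pm1\}$. An *$H$-tie* is an equation $q_i=0$, or an equation $q_i=hq_j$ with $h\in H$ and $i\ne j$. A set of ties *exposes* $\lambda$ if, for some $i\ne j$, every trajectory satisfying the ties has $q_i=\lambda q_j$ and at least one has $q_j\ne0$.

Let $r_H$ be the least number of $H$-ties that expose some $\lambda\notin H\cup\{0\}$. The *learning exponent* is
$$\xi=1+\max\big(r_{\{1\}},\,r_{\{\pm1\}}\big).$$
The first term is the cost of finding any multiplier. The second is the cost of continuing when that multiplier is only $-1$. Lemma C.1 shows that
$$(n+1)/2\le\xi\le n. \tag{2}$$
For a rule with integer coefficients and fixed $T$, we can define $n$ and $\xi$ over $\mathbb Q$. They agree with their values modulo every large prime, because they depend on finitely many integer matrices.

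**Theorem 4.1 (Exact exponent).** *Fix $k\ge2$ and $0<\varepsilon<1$, and consider rules with $n\ge2$.*

(a) *There is $c>0$ such that, uniformly over rules and over $T\le p^c$, every learner making $\exp(p^c)$ queries at resolution $p^{\xi-\varepsilon}$ stays at chance.*

(b) *For every rule, $p^{O(k)}$ queries at resolution $5p^n$ suffice to succeed.*

(c) *For a fixed integer rule and fixed $T$, along a set of primes of relative density one, $p^{O(k)}$ queries at resolution $O(p^\xi\log^{k+1}p)$ suffice to succeed.*

Part (a) also holds for every Transformer with $RP\le\exp(p^c)$, under gradient errors of size $4p^{(\varepsilon-\xi)/2}$. It holds under Gaussian errors if, in addition, $RP/\sigma^2\le p^{\xi-2\varepsilon}$. Masking positions independently of the values cannot help, since a query on masked data is an averaged query on unmasked data.

### 4.2 Learning Higher-Order Recurrences

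The following values are verified in Appendix C.4. When $\xi=n$, parts (a) and (b) match at all large primes.

| Rule | Context | $n$ | $\xi$ |
|---|---|---|---|
| Any rule with a two-term shortcut | covers the shortcut | $2$ | $2$ |
| $(1,1,1)$ | $T=4$ | $3$ | $3$ |
| $(1,1,1)$ | fixed $T\ge5$ | $2$ | $2$ |
| Addition of $k\ge4$ numbers | $T=k+1$ | $k$ | $k-1$ |
| All but an $O(1/p)$ fraction of order-$k$ rules | fixed $T$ | $k$ | $k$ |

**Shortcuts remove the cost of order.** An order-4 rule has exponent 2 if a two-term shortcut fits in the context. With no shortcut its exponent is at least 3, and typically 4. No added depth or width lowers these exponents. This is consistent with the order-4 experiments of Chen et al. (2026).

**Later positions teach earlier ones.** For the rule $(1,1,1)$, predicting $q_4$ needs resolution about $p^3$ if the sequences stop there. One further token lowers this to $p^2$, although the shortcut $q_t=2q_{t-1}-q_{t-4}$ cannot be used at $t=4$.

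## 5 Curriculum Learning Saves a Factor of $N$

*Joint training* queries the pool with uniform weights. A *curriculum* may choose the weights adaptively for each query. Both are evaluated with uniform weights.

**Theorem 5.1 (Random pools).** *Fix $k\ge2$, $T\ge k+2$, and $0<\varepsilon<1$. Draw $N$ rules independently and uniformly from $\mathbb F_p^k$. Assume $N\le\sqrt p$ in the inter-trajectory setting and $N^{T-k}\le\sqrt p$ in the intra-trajectory setting. There is $c>0$ such that the following hold in either setting, with probability $1-o(1)$ over the pool.*

(a) *Let $1/N\le\omega\le1$. Every learner making $\exp(p^c)$ queries at resolution $p^{k-\varepsilon}/\omega$, always with weights at most $\omega$, stays at chance.*

(b) *Joint training succeeds with polynomially many queries at resolution $5Np^k$.*

(c) *The curriculum that adds rules one at a time succeeds with polynomially many queries at resolution $5p^k$.*

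**Adding rules one at a time is optimal.** Taking $\omega=1/N$ shows that joint training has threshold $Np^{k+o(1)}$. Taking $\omega=1$ shows that no curriculum improves on $p^{k+o(1)}$. The expensive step is learning what the tokens mean, and joint training dilutes the signal for that step by a factor of $N$.

**Tags do not change the threshold.** Chen et al. (2026) found tagged rules easier than latent ones. In the range of Theorem 5.1, that difference is not a difference in the exponent of the resolution.

## 6 Conclusion

For any distribution on short sequences, anchor statistics determine the resolution at which learning about individual tokens can begin. For linear recurrences this gives the exact exponent of learning, together with the value of a shortcut and of a curriculum.

The bounds are asymptotic and give no numerical prediction at $p=127$. They concern approximate population gradients. Training with exact gradients on a small fixed sample can be stronger (Abbe et al., 2021). It remains open whether standard Transformer training attains the upper bounds, and what the threshold is when $T$ approaches $\sqrt p$.

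### AI use statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Related Work

**Symmetry of training.** Ng (2004) observed that an equivariant algorithm which learns one target learns its whole orbit. Abbe and Boix-Adserà (2022) derived general lower bounds for noisy gradient descent from a second moment over the symmetry group. Such bounds trade precision against the number of steps at a polynomial rate. Theorem 3.1 gives tail bounds, so its threshold survives superpolynomially many queries, and it has a converse. Corollary 3.2(c) uses the comparison with an uninformative training run from Abbe and Sandon (2020). For modular addition with any number of summands, Mohamadi et al. (2024) proved that permutation-equivariant kernel methods need a constant fraction of the table. Their bound concerns samples and does not cover feature learning.

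**Statistical queries.** Feldman (2017) characterizes query complexity by a dimension that optimizes over all possible queries. For a relabeled distribution, Theorem 3.1 reduces this optimization to local counts. The closest earlier lower bound is that of Feldman et al. (2015) for planted Boolean constraint satisfaction. In our setting the secret is a permutation, the alphabet grows, and the distribution is arbitrary. Yu et al. (2024) proved a result of similar spirit for constant-degree tests of planted subgraphs. Hernandez Moreno and Cagnetta (2026) explain training times on random languages through token-pair statistics.

**Shortcuts and curricula.** The recurrence tasks and the notion of shortcut come from Chen et al. (2026). Sparse equivalent recurrences also drive fast correlation attacks on stream ciphers (Meier and Staffelbach, 1989). The maximum over stages in $\xi$ is analogous to leap complexity (Abbe et al., 2023a). Curricula have been analyzed for parities (Abbe et al., 2023b) and for semiautomata, including linear recurrences (Rajaraman et al., 2026). We know of no earlier determination of the learning exponent for general recurrences or for pools.

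**Proof techniques.** Lemma B.1 is a version of the spectral gap for random transpositions (Diaconis and Shahshahani, 1981). Lemma B.2 follows the route from spectral gap to concentration of Gromov and Milman (1983). The induction in Lemma B.3 is in the spirit of Kim and Vu (2000), but it compares square roots of conditional means, which preserves cancellations. The thresholding in Appendix B.4 follows Pensia et al. (2024).

## B Proof of the Anchor Theorem

### B.1 A Poincaré inequality

Suppose $G$ has $m\ge1$ blocks. A *move* is an element $\tau\in G$ together with a set $Z(\tau)$, of one of two kinds. Either $\tau$ exchanges two blocks $a,b$ and $Z(\tau)=\{a,b\}$, or it acts within a block $a$ and $Z(\tau)=\{a\}$. In both cases it fixes all other tokens. There are at most $|V|^2$ moves.

Define a measure $\mu$ on moves by spreading mass $1/m$ uniformly over the exchanges of each ordered pair $a\ne b$, and mass $1$ uniformly over the moves within each block. Its total mass is at most $2m$. A sequence of length $T$ meets $Z(\tau)$ for a set of moves of mass at most $3T$. Put
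$$\mathcal Ef(g)=\int\big(f(g)-f(g\tau)\big)_+^2\,d\mu(\tau).$$

**Lemma B.1 (Variance).** *For uniform $g\in G$, $\operatorname{Var}f\le\mathbb E\,\mathcal Ef$.*

*Proof.* Order the blocks and choose a token $v_i$ in block $i$. Let $f_i=\mathbb E[f\mid g(v_1),\dots,g(v_i)]$. Choose $b$ uniformly in $\{i,\dots,m\}$ and a uniform move $\tau_i$ with $Z(\tau_i)=\{i,b\}$.

Condition on $g(v_1),\dots,g(v_{i-1})$. Then $g\tau_i(v_i)$ is uniform on the unused blocks and independent of $g$, and the pair $(g,g\tau_i)$ is exchangeable. Conditioning further on $g(v_i)$ and $g\tau_i(v_i)$, the mean of $f(g)-f(g\tau_i)$ is therefore $f_i(g)-f_i(g\tau_i)$. By Jensen's inequality,
$$\mathbb E(f_i-f_{i-1})^2=\tfrac12\mathbb E\big(f_i(g)-f_i(g\tau_i)\big)^2\le\mathbb E\big(f(g)-f(g\tau_i)\big)_+^2.$$
Sum over $i$ and average over orders of the blocks. Each ordered pair $a\ne b$ receives weight at most $(m-1)/(m(m-1))=1/m$, and each single block receives weight at most $1$. ∎

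### B.2 Tails outside a bad set

**Lemma B.2 (Concentration).** *Let $f:G\to[0,1]$ have median $f_0$, and let $\gamma>0$. Suppose that, outside a set of probability $\beta$, we have $\mathcal Ef(g)\le12T\gamma^2$ and $|f(g)-f(g\tau)|\le\gamma$ for all moves. Then for every integer $\ell\ge1$,*
$$\Pr\big(|f-f_0|\ge10\ell\sqrt T\gamma\big)\le2e^{-\ell}+16m\beta.$$

*Proof.* Put $s=9\sqrt T\gamma$ and $s'=s+\gamma$. For real $t$, let $F$ be $(f-t)/s$ clipped to $[0,1]$. Everywhere $\mathcal EF\le2m$. Outside the bad set, $\mathcal EF\le12/81$, and $\mathcal EF=0$ unless $t<f<t+s'$. Lemma B.1 gives
$$\Pr(f\le t)\Pr(f\ge t+s)\le\operatorname{Var}F\le\tfrac{12}{81}\Pr(t<f<t+s')+2m\beta.$$
Let $a_i$ be either $\Pr(f\ge f_0+is')$ or $\Pr(f\le f_0-is')$. Taking $t=f_0+is'$ or $t=f_0-(i+1)s'$, respectively, makes one factor on the left at least $1/2$. Hence $a_{i+1}\le\frac{24}{81}a_i+4m\beta$, and so $a_\ell\le e^{-\ell}+8m\beta$. ∎

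### B.3 Induction on the anchors

Write $X_\phi(g)=\sum_x\phi(x)D(gx)$. Set
$$\ell=\lceil5dL\rceil,\qquad\eta_j=(400\,dL\sqrt T)^{d-j}\delta,\qquad\beta_j=e^{-\ell}(64|V|^3)^{d-j}.$$
The assumption on $L$ gives $\ell\le6dL$ and $\beta_j\le e^{-2L}\le\delta^2$.

**Lemma B.3 (Restricted queries).** *Let $0\le j\le d$. Let $Z_1,\dots,Z_j$ be disjoint sets of one or two blocks, with union $Y$. Suppose that the query $\phi$ vanishes on every sequence that misses some $Z_i$. If $g$ is uniform on a coset $g_0G_Y$, then*
$$\Pr\Big(\big|\sqrt{X_\phi(g)}-\sqrt{\mathbb EX_\phi}\big|>\eta_j\Big)\le\beta_j.$$

*Proof.* We use downward induction on $j$. For $j=d$, we have $0\le X_\phi\le\kappa_d\le\delta^2$, which suffices. Now let $j<d$. We may assume that some block lies outside $Y$, since otherwise the coset is a point.

Write $X=X_\phi$. The group $G_Y$ has the same form as $G$. For a move $\tau$ of $G_Y$, put $Z=Z(\tau)$. Let $\phi_Z$ equal $\phi$ on sequences that meet $Z$ and zero elsewhere, and let $X_Z=X_{\phi_Z}$. Since $\tau$ fixes all other sequences,
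$$X(g)-X_Z(g)=X(g\tau)-X_Z(g\tau)\ge0. \tag{3}$$

*Conditional means.* Put $Y'=Y\cup Z$, so $|Y'|\le2d$. The mean of $X_Z$ on $gG_{Y'}$ is
$$M_Z(g)=\sum_{Y'\text{-skeletons }c}\bar\phi_Z(c)\,D(gc),$$
where $\bar\phi_Z(c)\in[0,1]$ is the average of $\phi_Z$ on $c$. The sets $gc$ are the $gY'$-skeletons. Also $g\tau c=(g\tau g^{-1})gc$, and $g\tau g^{-1}$ moves only tokens in $gY'$. The triangle inequality in $\ell_2$ therefore gives
$$\big|\sqrt{M_Z(g)}-\sqrt{M_Z(g\tau)}\big|\le\Delta_d\le\delta.$$

*Good points.* Call $g$ good if, for every move $\tau$, the function $\sqrt{X_Z}$ is within $\eta_{j+1}$ of $\sqrt{M_Z}$ at both $g$ and $g\tau$. Apply the induction hypothesis on each coset of $G_{Y'}$ and take a union bound over moves. The bad set has probability at most $2|V|^2\beta_{j+1}$. For good $g$,
$$\big|\sqrt{X_Z(g)}-\sqrt{X_Z(g\tau)}\big|\le\gamma:=3\eta_{j+1}. \tag{4}$$

*Local variation.* Let $f=\sqrt X$ and let $g$ be good. Adding the same nonnegative number under two square roots brings them closer, so (3) and (4) give $|f(g)-f(g\tau)|\le\gamma$. If $X(g)>0$, they also give
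$$\big(f(g)-f(g\tau)\big)_+\le\frac{\big(X_Z(g)-X_Z(g\tau)\big)_+}{\sqrt{X(g)}}\le2\gamma\sqrt{\frac{X_Z(g)}{X(g)}}.$$
Since $\int X_{Z(\tau)}(g)\,d\mu(\tau)\le3TX(g)$, we obtain $\mathcal Ef(g)\le12T\gamma^2$. This bound is trivial when $X(g)=0$.

*Conclusion.* By Lemma B.2, $f$ is within $10\ell\sqrt T\gamma$ of its median $f_0$, except with probability
$$2e^{-\ell}+32|V|^3\beta_{j+1}\le\beta_j.$$
As $0\le f\le1$,
$$\big|\sqrt{\mathbb EX}-f_0\big|\le\|f-f_0\|_2\le10\ell\sqrt T\gamma+\sqrt{\beta_j}.$$
The total deviation is at most $20\ell\sqrt T\gamma+\delta\le361\,dL\sqrt T\,\eta_{j+1}\le\eta_j$. ∎

*Completion of Theorem 3.1(a).* Take $j=0$. Then $X_\phi(g)=(g^{-1}D)[\phi]$ and $\mathbb EX_\phi=\bar D[\phi]$. ∎

### B.4 The converse

*Proof of Theorem 3.1(b).* Choose $Y,\tau$ attaining $\Delta=\Delta_d$. Replacing $\tau$ by $\tau^{-1}$ if necessary, skeletons with $D(c)>D(\tau c)$ contribute at least $\Delta^2/2$. For these put $\rho(c)=1-\sqrt{D(\tau c)/D(c)}$, and let $A_s$ be the union of those with $\rho(c)\ge s$. With $K=\max_{0<s\le1}s^2D(A_s)$, splitting the integral at $\Delta/2$ gives
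$$\frac{\Delta^2}2\le\int_0^12s\,D(A_s)\,ds\le\frac{\Delta^2}4+2K\log\frac2\Delta.$$
For the maximizing $s$, the event $A=A_s$ satisfies
$$\sqrt{D(A)}-\sqrt{D(\tau A)}\ge s\sqrt{D(A)}=\sqrt K>4/\sqrt\nu.$$
It is $G_Y$-invariant, so it has at most $|V|^{2d}$ translates under $G$. Query them all. Under $\bar D$, the square roots of the answers differ by at most $2/\sqrt\nu$. Under any $gD$, two of them differ by more. ∎

### B.5 Consequences for training

*Proof of Corollary 3.2.* (a) Run the learner with the exact answers for $\bar D$. Its queries and its predictor are then independent of $g$. Its accuracy at each position is the mean of one more query. Apply Theorem 3.1(a) to these $Q+T$ queries. If none deviates, the answers are valid for $gD$ and the predictor is uninformed.

(b) Call $\phi$ bad if $|\sqrt{D[\phi]}-\sqrt{\bar D[\phi]}|>\eta$. For fixed $\phi$, the query $\phi\circ g$ is bad with probability at most $e^{-L}$. Train on $\bar D$ without errors. At each step the law of $\theta$ is $G$-invariant. The $P$ queries $(1+u_i(g\theta,\cdot))/2$ are those at $\theta$ composed with $g^{-1}$, in another order, and the same holds for the accuracy queries. So the expected number of bad queries is at most $(RP+T)e^{-L}$. If there are none, this run is also a run on $D$ with errors at most $4\eta$, and it is uninformed.

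(c) The same count applies to the run on $\bar D$ with Gaussian errors. Define a hybrid run that uses the mean under $\bar D$ for bad queries and the mean under $D$ otherwise. By the chain rule, the relative entropy between these two runs is at most $8RP\eta^2/\sigma^2$. By Pinsker's inequality their total variation distance is at most $\zeta=2\eta\sqrt{RP}/\sigma$.

The hybrid can be coupled to the run on $D$ until its first bad gradient query, which occurs with probability at most $RPe^{-L}+\zeta$. Hence the runs on $D$ and $\bar D$ are at distance at most $RPe^{-L}+2\zeta$. Adding $Te^{-L}$ for the accuracy queries finishes the proof. ∎

## C The Learning Exponent of a Single Rule

Here $D$ is uniform on $C$, $V=\mathbb F_p$, $V_0=\{0\}$, and $H$ acts by multiplication. We identify a tie with its linear form. For a set $E$ of ties, $C_E$ is the subspace of trajectories that satisfy it. A *circuit* on $C_E$ is a minimal linearly dependent set of coordinates.

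### C.1 Ties and relations

**Lemma C.1 (Exposure).**

(a) *If $C_E$ has a circuit of size $s\ge3$, then adding $s-2$ ties to $E$ exposes some $\lambda\notin H\cup\{0\}$.*

(b) *If $E$ exposes $\lambda\notin H\cup\{0\}$ at positions $i,j$, then $q_i-\lambda q_j$ plus some combination of the ties in $E$ is a relation.*

*Consequently $(n+1)/2\le r_H+1\le n$.*

*Proof.* (a) Number the circuit coordinates $1,\dots,s$. They range over a hyperplane $\sum b_iq_i=0$ with all $b_i\ne0$. If $-b_j/b_i\notin H$ for some $i\ne j$, set the other coordinates to zero. Otherwise $H=\{\pm1\}$, since three nonzero coefficients cannot be pairwise opposite. Impose $q_2=(b_1/b_2)q_1$ and $q_4=\dots=q_s=0$. This forces $q_3=\pm2q_1$, and $\pm2\notin H\cup\{0\}$ because $p>3$.

(b) By linear algebra, some form of the stated kind vanishes on $C$. If it were zero, every sequence in $\mathbb F_p^T$ satisfying $E$ would have $q_i=\lambda q_j$. But the set of such sequences is $G$-invariant, and it contains one with $q_i,q_j$ in different blocks. An element of $G$ that fixes $q_j$ and moves $q_i$ gives a contradiction.

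Finally, (a) with $E=\emptyset$ gives $r_H\le n-1$, and (b) gives a relation on at most $2r_H+2$ positions. ∎

A *pin* is an equation $q_i=y$ with $y\ne0$. A *system* $S$ is a set of ties and pins, and $D(S)$ is the probability that all of them hold. The system $gS$ replaces each pinned value $y$ by $gy$.

**Lemma C.2 (Likely systems are invariant).** *If $D(S)\ge p^{-r_H}$, then $D(gS)=D(S)$ for all $g\in G$.*

*Proof.* Choose $r'$ ties $E\subseteq S$ that are independent on $C$ and imply the other ties of $S$ there. Let $W$ be the projection of $C_E$ to the pinned positions, and let $r''=\dim W$. Then $D(S)=p^{-r'-r''}$, so $r'+r''\le r_H$.

A circuit of pinned coordinates on $C_E$ has size $s\le r''+1$. Size one is impossible, since pinned values are nonzero. If $s\ge3$, or if $s=2$ with ratio outside $H$, then
$$r_H\le r'+s-2<r'+r'',$$
by Lemma C.1(a) or by definition. So every circuit relation is an $H$-tie. Circuit relations span all linear dependencies, so $W$ is cut out by $H$-ties and is $G$-invariant. Thus $gS$ is also consistent, and it has the same probability. ∎

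### C.2 The lower bound

**Lemma C.3 (Anchor statistics).** *For $d=r_H+1$, both $\Delta_d^2$ and $\kappa_d$ are at most $T^{O_k(1)}p^{-d}$.*

*Proof.* Since $d\le n$, any $d$ positions are independent, and $\kappa_d\le(4T)^dp^{-d}$.

Fix $Y,\tau$ as in the definition of $\Delta_d$. Consider all ties and all pins to tokens of $Y$. There are $M\le5T^2$ such constraints. Let $\Sigma(q)$ be the set of those satisfied by $q$. Two sequences have the same skeleton exactly when they have the same $\Sigma$, and $\Sigma(\tau q)=\tau\Sigma(q)$. Therefore
$$\sum_c\big(\sqrt{D(c)}-\sqrt{D(\tau c)}\big)^2\le\sum_S|v(S)|,\qquad v(S)=\Pr(\Sigma=S)-\Pr(\Sigma=\tau S).$$

Let $\mathcal F$ consist of the systems with $D(S)\ge p^{-r_H}$ whose probability drops when any further constraint is added. By Lemma C.2, $\tau$ permutes $\mathcal F$. Each member is determined by at most $r_H$ of its constraints, so $F:=|\mathcal F|\le(M+1)^d$. A strict inclusion in $\mathcal F$ divides the probability by at least $p$, so chains have at most $d$ members.

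If a trajectory has $\Sigma(q)\notin\mathcal F$, then it satisfies $d$ constraints whose linear parts are independent on $C$. This event has probability at most $b=M^dp^{-d}$. For $S\in\mathcal F$, expanding $D(S)=D(\tau S)$ according to the value of $\Sigma$ gives
$$\Big|\sum_{S'\in\mathcal F,\ S'\supseteq S}v(S')\Big|\le b.$$
Downward induction along chains yields $|v(S)|\le(F+1)^db$. Systems outside $\mathcal F$ contribute at most $2b$ in total. Hence $\sum_S|v(S)|\le(F(F+1)^d+2)b=T^{O_k(1)}p^{-d}$. ∎

*Completion of Theorem 4.1(a).* Choose $H$ with $r_H+1=\xi$. Write $\pi=\pi_0g$, with $g$ uniform in $G$ and independent of $\pi_0$, and reveal $\pi_0$ to the learner. Take $d=\xi$ and $L=3p^c$. For small enough $c$ and large $p$, Lemma C.3 gives
$$\eta^2\le(LT)^{O_k(1)}p^{-\xi}\le p^{\varepsilon-\xi}\le1/p.$$

Under $\bar D$, pairwise independence in $D$ shows that $q_t$ is zero, or shares a block with an earlier value, with probability at most $2T/p$. Given the prefix, the remaining tokens are equally likely, and there are at least $p-2T$ of them. So $\bar\alpha_t=O(T/p)$. Corollary 3.2 proves the claim and its versions for Transformers. ∎

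### C.3 The upper bounds

We use Pollard's theorem (1974). If $U,W\subseteq\mathbb F_p$, if $r(z)$ counts the pairs in $U\times W$ with sum $z$, and if $1\le s\le\min(|U|,|W|)$ is an integer, then
$$\sum_z\min(s,r(z))\ge s\min(p,|U|+|W|-s).$$

**Lemma C.4 (Completing the labels).** *Suppose the learner knows the rule, the zero token, and how a subgroup $\Lambda\le\mathbb F_p^*$ of index $I$ acts on tokens. Then $O(p^3)$ queries at resolution $5\min(p^n,2^{n+2}I^{n+1})$ determine all values up to a common nonzero factor.*

*Proof.* Write a sparsest relation as $q_t=\sum_{j=1}^nb_jq_{i_j}$. Its operands are independent and all $b_j\ne0$. Since $C$ is invariant under scaling, we may assign the value 1 to any nonzero token. We maintain a $\Lambda$-invariant set $A\supseteq\Lambda\cup\{0\}$ of values whose tokens are known.

For each unidentified token $y$ and each value $v\notin A$, query the following event: all operands have known values, their combination $z$ lies in $v\Lambda$, and the token at $t$ is $(z/v)\cdot y$. This event is possible only if $y=\pi(v)$. In that case its probability is
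$$\Pr(\text{all operands lie in }A,\ q_t\in v\Lambda). \tag{5}$$

Suppose $A\ne\mathbb F_p$ and put $h=|\Lambda|$. Fix the last $n-2$ operands in $\Lambda$. Let the first range over $A$ and the second over $\Lambda\cup\{0\}$. Apply Pollard's theorem with $s=\lceil h/2\rceil$ and discard the terms with $z\in A$. Since $p-|A|\ge h$, at least
$$s\min(p-|A|,h+1-s)\ge h^2/4$$
choices give $z\notin A$. In total at least $h^n/4$ operand tuples do so. Hence for some coset $v\Lambda$ outside $A$, the probability (5) is at least
$$p^{-n}\max\big(1,h^n/(4I)\big)\ge\max\big(p^{-n},2^{-n-2}I^{-n-1}\big).$$
The corresponding query certifies $y=\pi(v)$, which adds $v\Lambda$ to $A$. At most $p$ rounds are needed. ∎

*Completion of Theorem 4.1(b) and (c).* Try every guess for the rule and the zero token, and run the procedures below for each guess. Then query the probability that each resulting predictor errs at some target, and keep the one with the smallest answer. The correct guess has error zero, so the selected predictor has error at most $4/\nu$.

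For (b), apply Lemma C.4 with $\Lambda=\{1\}$.

For (c), suppose the learner knows the zero token and the action of $H$, so that it can test $H$-ties. Take $r_H$ ties exposing $\lambda\notin H\cup\{0\}$ at positions $i,j$. For each pair of tokens, query the event that the ties hold and that this pair occupies positions $i,j$. The probability is at least $p^{-r_H-1}$ if the first value is $\lambda$ times the second, and zero otherwise. So resolution $5p^\xi$ reveals multiplication by $\lambda$.

Do this with $H=\{1\}$. If $\lambda=-1$, repeat with $H=\{\pm1\}$. For large $p$ the ties can be chosen once over $\mathbb Q$, so we learn multiplication by a fixed rational $\lambda=b/b'\notin\{0,\pm1\}$.

We now use a standard count (see Erdős and Murty, 1999). Every prime at which $\lambda$ has order at most $y$ divides $\prod_{j\le y}(b^j-b'^j)$. This is a nonzero integer with $O(y^2)$ prime factors. Taking $y=\sqrt x/\log x$ shows that only $O(x/\log^2x)$ primes $p\le x$ give order below $\sqrt p/\log p$. For all other large primes, $\Lambda=\langle\lambda\rangle$ has index at most $\sqrt p\log p$. Lemma C.4 then needs resolution $O(p^{(n+1)/2}\log^{n+1}p)$, and (2) completes the proof. ∎

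### C.4 The examples

If $n=2$, then (2) gives $\xi=2$. The characteristic roots of $(1,1,1)$ have different absolute values, so it has no one-term shortcut over $\mathbb Q$. Hence $n=2$ for $T\ge5$.

For $T=4$, its only relation up to scale is $q_1+q_2+q_3-q_4$. If one signed tie exposed some $\lambda\notin\{0,\pm1\}$, Lemma C.1(b) would force the tie to occupy two of these positions and $q_i-\lambda q_j$ the other two. That gives $\lambda=\pm1$, a contradiction. So $r_{\{\pm1\}}=2$ and $\xi=3$.

For addition of $k\ge4$ numbers, the tie $q_{k+1}=q_1$ leaves a circuit of size $k-1$. Lemma C.1(a) gives $r_H\le k-2$ for both groups. Conversely, view an exposing set of $\{1\}$-ties as a graph on the $k+1$ positions and a vertex for zero. By Lemma C.1(b), the coefficients of $q_1+\dots+q_k-q_{k+1}$ sum to zero on every component that avoids $i$, $j$ and the zero vertex. Such a component must contain $k+1$. There are thus at most four components, and so at least $k-2$ edges. Hence $\xi=k-1$.

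The last row of the table follows from Lemma D.1 below.

## D Random Pools of Rules

Here $H=\{1\}$, the group $G$ fixes zero and all tags, and constants depend on $k,T$. A *schedule* $z$ lists the pool index used at each step. By assumption there are at most $\sqrt p$ possible schedules. Let $C_z$ be the trajectory space of $z$, and let $D_z$ be uniform on it.

### D.1 Generic schedules

**Lemma D.1 (Independence).** *Fix a schedule $z$ and $k$ linearly independent forms on $\mathbb F_p^T$. They are dependent on $C_z$ with probability at most $kT/p$.*

*Proof.* Express the forms in terms of the initial values. Their determinant is a polynomial of degree at most $kT$ in the rule coefficients. By the Schwartz–Zippel lemma, it suffices to show that this polynomial is nonzero when all rules are set equal.

Identify a form $\sum_tb_tq_t$ with the polynomial $\sum_tb_tx^{t-1}$. This gives linearly independent polynomials $F_1,\dots,F_k$. Over the algebraic closure there are points $\lambda_1,\dots,\lambda_k$ with $\det(F_i(\lambda_j))\ne0$. The rule with these characteristic roots has the trajectories $(\lambda_j^{t-1})_t$, on which the forms are independent. ∎

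Call $z$ *generic* if every linearly independent set of at most $k$ forms of type $q_i$ or $q_i-q_j$ remains independent on $C_z$. Lemma D.1 shows that a schedule is generic with probability $1-O(1/p)$. So all schedules are generic with probability $1-o(1)$.

A generic single rule has $n=k$. Lemma C.1(b) gives $r_{\{1\}}\ge k-1$, so $\xi=k$.

### D.2 Few schedules satisfy an unlikely system

Call a system *overdetermined* if its solution set in $\mathbb F_p^T$ is nonempty, avoids the origin, and has codimension greater than $k$. Say that $z$ *satisfies* it if $C_z$ meets this set.

**Lemma D.2 (Dilution).** *With probability $1-o(1)$ over the pool, the following holds for all overdetermined systems and all weights. A random schedule satisfies the system with probability at most $2T^3\max_jw_j$.*

*Proof.* The linear span of the solution set has codimension at least $k$. Choose $k$ independent forms that vanish on it. If $z$ satisfies the system, these forms vanish at a nonzero point of $C_z$. By Lemma D.1 this has probability at most $kT/p$.

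These events are independent for schedules that use disjoint sets of pool indices. There are at most $(p+T)^T$ solution sets, since each assigns to every position a value or a free variable. The probability that some overdetermined system is satisfied by $2T+1$ pairwise disjoint schedules is therefore at most
$$(p+T)^T\big(\sqrt p\cdot kT/p\big)^{2T+1}=o(1).$$
Otherwise, for each system, a maximal disjoint family of satisfying schedules uses at most $2T^2$ indices. Every satisfying schedule uses one of them. A random schedule does so with probability at most $2T^3\max_jw_j$. ∎

### D.3 Completion of Theorem 5.1

Assume that all schedules are generic and that the conclusion of Lemma D.2 holds.

**Lower bound.** Take $d=T+1$. Only $T$ positions carry movable tokens, so $\kappa_d=0$. Fix anchors $Y$ and an element $\tau$ that moves only their tokens.

The solution sets of $S$ and $\tau S$ have the same size, and either both or neither contain the origin. If they are nonempty and not overdetermined, genericity gives
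$$D_z(S)=D_z(\tau S)=p^{-\min(k,\operatorname{codim}S)}.$$
If $S$ is overdetermined, then $D_z(S)$ equals $p^{-k}$ when $z$ satisfies $S$ and zero otherwise.

There are $O(1)$ skeletons of value sequences. By inclusion–exclusion, the indicator of each is a signed sum of $O(1)$ indicators of systems. Tags are determined by $z$ and fixed by $\tau$. For weights at most $\omega$, Lemma D.2 therefore gives, in both settings,
$$\Delta_d^2\le O(1)\max_{S,\tau}\ \mathbb E_z\big|D_z(S)-D_z(\tau S)\big|=O(\omega p^{-k}).$$

Apply Theorem 3.1(a) with sequence length at most $2T$ and $L=3p^c$. For small $c$ we obtain $\eta^2\le\omega p^{\varepsilon-k}$. The proof of Corollary 3.2(a) applies unchanged when each query is answered from the symmetrization of its own distribution. Any two values are independent under a generic schedule, so $\bar\alpha_t=O(T/p)$ as in Appendix C.2. This proves (a).

**Joint training.** In the inter-trajectory setting, every possible sequence has probability at least $1/(Np^k)$. Querying all $p^T$ sequences recovers the support. Predict any continuation in the support. An error at a target requires two different rules to agree on $q_{k+1}$, which has probability at most $N/p=o(1)$.

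In the intra-trajectory setting, each choice of the first $k+1$ values and the first tag has probability $0$ or $1/(Np^k)$. Querying these choices recovers the table of every rule. This proves (b).

**Curriculum.** On the first rule alone, Appendix C.3 produces polynomially many candidate labelings at resolution $5p^k$. One of them is correct up to scaling, and scaling preserves every linear rule.

At stage $j$, the weights are uniform on the first $j$ rules. For each candidate labeling and each $a\in\mathbb F_p^k$, query whether the first transition follows $a$. In the tagged setting, do this for each value of the first tag. Under the correct labeling, this event has probability at least $1/j\ge p^{-1/2}$ for a rule in use (with its own tag), and at most $1/p$ otherwise. So the queries identify the rules.

Finally, select a predictor by querying its error, as in Appendix C.3. The correct candidate has error at most $N/p$, so the selected one has error $o(1)$. This proves (c). ∎
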